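# A persistence exponent sets the fast firing-rate response of a dendritic neuron model with Gaussian drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short-time firing-rate response is determined, without the upcrossing approximation, for a uniform infinite dendrite with filtered Gaussian synaptic drive, a hard threshold at one point and a refractory period that outlasts the spike. Starting from a steady state, the linear response of the rate to a step in excitation is proved to grow as $t^{1/2+\theta+o(1)}$. Here $\theta\in[1/8,1/4]$ is the persistence exponent of integrated fractional Brownian motion with Hurst index $1/4$. For oscillatory input in a fixed, sufficiently short window, the response is at most $\omega^{-1/2-\theta+o(1)}$, with equality along a sequence of frequencies. The step exponent also holds under the classical reset, for spike counts and steps of fixed size. The upcrossing exponent $1/2$ is therefore not that of the firing rate, although the dendritic model remains faster than its isopotential counterpart.

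## I. Introduction

The high-frequency tail of the firing-rate response limits how quickly a neuronal population can signal a change in its input. For isopotential integrate-and-fire models this tail can be found from a Fokker–Planck equation [1–3]. Simulations and two-compartment calculations show that dendrites can alter it [4,5]. For a continuous dendrite with distributed stochastic input, however, the voltage at the trigger point has no finite-dimensional Markov description. Analytical work has therefore replaced spikes by upcrossings of the threshold-free voltage [6,7].

With this replacement, Gowers and Richardson [8] found that a long dendrite has a response decaying as $1/\sqrt{i\omega}$, compared with $1/i\omega$ for the isopotential model [9]. They left open how far the replacement can be trusted. Existing corrections to the upcrossing rate truncate or approximately resum a series over repeated crossings [10,11], and do not settle this question.

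Here we count the actual spikes of their Gaussian model, starting from a steady state. If a refractory period outlasts the spike, the exponent of the short-time response is $1/2+\theta$, whatever the reset. The number $\theta$ is a persistence exponent known to lie in $[1/8,1/4]$ [12]. It appears because the square-root law comes from grazing upcrossings, almost all of which closely follow an earlier crossing.

The main tool is an exact formula for the response of a first-passage probability in terms of the concave majorant of the voltage trace. It starts from the Gaussian differentiation identity of Plackett and Slepian [13], rearranged as in the proof of the Sudakov–Fernique inequality; a related two-point formula appears in [14]. The link between convex hulls and persistence comes from work on the Burgers equation by Sinai and Molchan [15,16]. Our use of Cameron–Martin shifts follows Aurzada and Dereich [17].

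## II. Model

Between spikes we use the Gaussian model of [8], with $V(x,t)=\langle V\rangle(t)+v(x,t)$ for $x\in\mathbb R$ and synapse types $s=\mathrm e,\mathrm i$:

$$\partial_t\langle V\rangle=\alpha_0(E_0-\langle V\rangle)+\sum_s\langle H_s\rangle\mathcal E_s,\qquad \tau_s\partial_t\langle H_s\rangle=\alpha_s-\langle H_s\rangle,\tag{1}$$

$$\partial_tv=\sum_s\mathcal E_sh_s-\mathcal Hv+D\partial_x^2v,\qquad \tau_s\partial_th_s=-h_s+\sqrt{\alpha_s\lambda_s}\,\xi_s.\tag{2}$$

Here $\mathcal E_s=E_s-\langle V\rangle$, $\mathcal H=\alpha_0+\sum_s\langle H_s\rangle$, and the $\xi_s$ are independent space-time white noises. The rates and the constants $\tau_s,\lambda_s,D$ are positive, and $E_{\rm e}>\max(E_0,E_{\rm i})$. Two spike rules are considered. Neither affects the synaptic variables or Eqs. (1).

*Refractory rule.* A spike occurs as soon as $V(0,t)\ge V_{\rm th}$ and a time $\tau_r>0$ has elapsed since the previous spike. During the spike, which lasts $\tau_c\in[0,\tau_r)$, the voltage may be altered by any time-invariant, non-anticipating rule that leaves it continuous in $x$. This includes an instantaneous whole-cell reset, a local reset, a back-propagating waveform, or no reset. We choose time units with $\tau_r\le1$ and put $\delta_0=(\tau_r-\tau_c)/2$.

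*Classical rule.* When $V(0,t)$ reaches $V_{\rm th}$, the whole voltage profile is set to $V_{\rm re}<V_{\rm th}$ and held there for a time $\tau_r\ge0$.

For $t\le0$ the neuron is assumed to be in a *steady state*. By this we mean that fields and spikes are jointly stationary, future noise is independent of the past, and $\sup_x\mathbb E|V(x,0)|^p<\infty$ for all $p$. The moment condition is automatic for whole-cell reset (Appendix E), and uniqueness of the steady state is not required.

Inhibition stays constant, while

$$\alpha_{\rm e}(t)=\bar\alpha_{\rm e}[1+\epsilon f(t)],\qquad |\epsilon|\le\tfrac12,\quad |f|\le1,\quad f(t)=0\text{ for }t\le0 .$$

The mean number of spikes in $(0,T]$ is denoted by $n_\epsilon(T)$.

## III. Steady-state properties

On short scales the slope $\partial_tV(0,t)$ resembles a fractional Brownian motion $B$ with $B(0)=0$ and $\mathbb E[B(u_2)-B(u_1)]^2=|u_2-u_1|^{1/2}$. This is familiar from the stochastic heat equation [18]. The departure of the voltage from its tangent is therefore close to a multiple of

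$$I(r)=\int_0^rB(u)\,du .$$

Lemma 2 below makes this precise.

The process $e^{-5y/4}I(e^y)$ is stationary with strictly positive covariance. Slepian's inequality and Fekete's lemma then give, for each real $a$, an exponent $\theta(a)$ such that

$$\mathbb P\big(I(r)\le ar^{5/4}\text{ for }r_1\le r\le r_2\big)\le(r_1/r_2)^{\theta(a)},\tag{3}$$

and the left side equals $(r_1/r_2)^{\theta(a)+o(1)}$ as $r_1/r_2\to0$. Shifting the stationary process by a multiple of its covariance shows that the probability is positive, so $\theta(a)$ is finite. Log-concavity of Gaussian measures makes $\theta(a)$ convex, and hence continuous.

The persistence exponent is $\theta=\theta(0)$. For Hurst index $H$, Molchan [12, Proposition 1(b)] proved that it lies between $\frac12\min(H,1-H)$ and $\min(H,1-H)$. Thus

$$\gamma:=\tfrac12+\theta\in\left[\tfrac58,\tfrac34\right].\tag{4}$$

Numerical work [19] suggests $\theta\approx0.19$, but only the bounds (4) are used.

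## IV. Firing-rate response

**Theorem 1.** *Consider the model (1)–(2) with the refractory rule, in a steady state for $t\le0$.*

*(a) Let $f=1$ for $t>0$. For every $\eta>0$ there is $T_\eta>0$ such that, for $0<T<T_\eta$ and $0<|\epsilon|\le1/2$,*

$$T^{1+\gamma+\eta}\le\frac{n_\epsilon(T)-n_0(T)}{\epsilon}\le T^{1+\gamma-\eta}.$$

*(b) The linear response exists for $T<\delta_0$: there is a bounded function $R$ such that, for every $f$,*

$$\partial_\epsilon n_\epsilon(T)\big|_{\epsilon=0}=\int_0^Tf(q)R(T-q)\,dq .$$

*This function is the step response of the firing rate, and $R(t)=t^{\gamma+o(1)}$ as $t\downarrow0$.*

*(c) Let $w\not\equiv0$ be smooth and real, with $|w|\le1$ and compact support in $(0,\delta_0)$. Take $f(t)=w(t)e^{i\omega t}$, understood by linearity. With $t_k$ the spike times, put*

$$\hat r(\omega)=\partial_\epsilon\,\mathbb E\sum_kw(t_k)e^{-i\omega t_k}\Big|_{\epsilon=0}.$$

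*Then*

$$\limsup_{\omega\to\infty}\frac{\log|\hat r(\omega)|}{\log\omega}=-\gamma .$$

**Theorem 2.** *Consider the classical rule with any $\tau_r\ge0$, in a steady state for $t\le0$, and let $f=1$ for $t>0$. For each fixed $0<|\epsilon|\le1/2$,*

$$\frac{n_\epsilon(T)-n_0(T)}{\epsilon}=T^{1+\gamma+o(1)}\qquad(T\downarrow0).$$

For comparison, the upcrossing result of [8] corresponds to $R(t)\propto t^{1/2}$. The isopotential model with the refractory rule has $R(t)=O(t)$ (Appendix C). The exponent of the spiking dendrite lies strictly between $1/2$ and $1$.

The following heuristic explains its value. After a time $t$ the step has perturbed the slope by a zero-mean amount of order $t^{1/4}$. This changes the average flux only for crossings whose slope is itself of that order. Such crossings carry a fraction $t^{1/2}$ of the upcrossing flux. One of them produces a spike only if the voltage stayed below a nearly horizontal tangent on all earlier scales between $t$ and order one. By (3), this costs a further factor $t^\theta$.

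Appendices A and B derive the exact response formula, Appendices C and D prove Theorem 1, and Appendix E proves Theorem 2.

## V. Discussion

The fast dendritic response found in [8] survives spike generation, but with a different exponent. This exponent is independent of the membrane and synaptic parameters and, within the class considered, of the reset. In particular, lowering the firing rate does not restore the value $1/2$, although it may push the asymptotic regime to shorter times. That crossover has not been estimated here.

The results identify exponents, and give neither a prefactor nor a limiting phase. The window in Theorem 1(c) contains arbitrarily many cycles but at most one spike, so effects carried by later spikes are excluded. For the classical rule, the limit $\epsilon\to0$ at fixed $T$ is not treated.

The Gaussian drive, hard threshold and absence of a somatic load are retained from [8]. Relaxing any of them changes the dynamics on the shortest scales and may cut off the power law.

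## APPENDIX A. The voltage between spikes

### Reduction to one passage time

Fix $0\le T<\delta\le1$. Let $\mathcal F$ be the history up to time $-\delta$, and write $\mathbb P_{\mathcal F},\mathbb E_{\mathcal F}$ for conditioning on it. Let $V^\circ$ continue the voltage from $-\delta$ with the threshold ignored. For an $\mathcal F$-measurable time $\sigma\ge-\delta$, define

$$P_\epsilon(T)=\mathbb P_{\mathcal F}\big(V^\circ(0,t)\ge V_{\rm th}\text{ for some }t\in[\sigma,T]\big).$$

When $\sigma=-\delta$ we require $V^\circ(0,-\delta)<V_{\rm th}$.

For the refractory rule take $\delta=\delta_0$ and $\sigma=\max(-\delta,t_{\rm last}+\tau_r)$, where $t_{\rm last}$ is the last spike time up to $-\delta$. If $\sigma\le T$, that spike ended before $-\delta$. There is at most one spike in $(-\delta,T]$, and the probability of one in $(-\delta,0]$ does not depend on $\epsilon$. Hence

$$n_\epsilon(T)-n_0(T)=\mathbb E[P_\epsilon(T)-P_0(T)].\tag{A1}$$

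The steady firing rate is at most $1/\tau_r$. Apart from an atom at $-\delta$, the law of $\sigma$ therefore has density at most $1/\tau_r$. Since $\sigma\le\tau_r-\delta$, it follows that $\mathbb P(\sigma<0)>0$.

Constants $c,C>0$ are independent of $T,f,\epsilon$. In the upper bounds of Appendices A and B, Lemma 4 and Eq. (C2), they grow at most as a power of $1/\delta$. This last fact is needed only in Appendix E.

### Gaussian representation

Let $G_u(x)=(4\pi Du)^{-1/2}e^{-x^2/4Du}$, with $G_u=0$ for $u\le0$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Then

$$\|G_u\|_1=1,\quad\|G_u\|_\infty=Cu^{-1/2},\quad(G_{u_1},G_{u_2})=C(u_1+u_2)^{-1/2},\quad\|\partial_u^jG_u\|=C_ju^{-1/4-j}.$$

Put $\Lambda(t)=\exp\int_{-\delta}^t\mathcal H$ and $\phi(t)=(t+\delta)^2$, and define

$$Y(t)=\Lambda(t)\,[V^\circ(0,t)-V_{\rm th}]/\phi(t).$$

Thus $P_\epsilon=\mathbb P_{\mathcal F}(\max_{[\sigma,T]}Y\ge0)$. If $\sigma=-\delta$, then $Y\to-\infty$ at the left endpoint. Solving (2) gives $Y=\mu+\tilde Y$, where

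$$\tilde Y(t)=\sum_s\int_{-\delta}^t\sqrt{\alpha_s(q)}\,(\kappa_s(t,q),\xi_s(q))\,dq,\qquad\kappa_s(t,q)=\frac{k_s(t,q)}{\phi(t)},$$

$$k_s(t,q)=\int_q^tA_s(r,q)G_{t-r}\,dr,\qquad A_s(r,q)=\frac{\sqrt{\lambda_s}}{\tau_s}\Lambda(r)\mathcal E_s(r)e^{-(r-q)/\tau_s},$$

and $k_s=0$ for $t\le q$. With $v$ and $h_s$ evaluated at $-\delta$, the conditional mean is given by

$$\phi\mu=\Lambda(\langle V\rangle-V_{\rm th})+(G_{t+\delta},v)+\sum_s\tau_s\lambda_s^{-1/2}(k_s(t,-\delta),h_s).$$

By (1), $A_s$ has two bounded $r$-derivatives and $A_{\rm e}\ge c$. Moreover,

$$\partial_tk_s=A_s(q,q)G_{t-q}+\int_q^t\partial_rA_s(r,q)G_{t-r}\,dr.\tag{A2}$$

For $t\ge-\delta/2$ it follows that

$$\|\partial_t\kappa_s\|\le C(t-q)^{-1/4},\quad\|\partial_t\kappa_s\|_\infty\le C(t-q)^{-1/2},\quad\|\kappa_{\rm e}\|^2\ge c(t-q)^{3/2}.\tag{A3}$$

On $[-\delta/2,T]$ we also have $|\mu|+|\dot\mu|+|\ddot\mu|\le\Xi$, where

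$$\Xi=C\Big[1+\sum_{j\le2}\sup_{\delta/2\le u\le2\delta}\Big(|(\partial_u^jG_u,v)|+\sum_s|(\partial_u^jG_u,h_s)|\Big)+\sum_s\int_0^2|(G_u,h_s)|\,du\Big].$$

This variable is $\mathcal F$-measurable, does not depend on the stimulus, and has all moments.

### Shifts and local structure

**Lemma 1.** *For each $y$ in the Sobolev space $H^2[-\delta,T]$ there is a deterministic shift $\zeta_y\in L^2(dx\,dt)$ of $\xi_{\rm e}$ that adds $y$ to $Y$. It is linear in $y$, local in time, and satisfies $\|\zeta_y\|\le C\|y\|_{H^2}$.*

*Proof.* Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$, and set

$$\tilde h=\frac{(\partial_t-D\partial_x^2)(\phi y\chi)}{\Lambda\mathcal E_{\rm e}},\qquad\zeta_y=\frac{(\tau_{\rm e}\partial_t+1)\tilde h}{\sqrt{\alpha_{\rm e}\lambda_{\rm e}}}.$$

Both $\phi y\chi$ and $\tilde h$ vanish at $-\delta$. By (2), the shift adds $\tilde h$ to $h_{\rm e}$ and $\phi y\chi$ to $\Lambda v$. ∎

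In particular, the finite-dimensional laws of $Y$ are non-degenerate. Let $\Gamma$ be the Gram matrix of $\zeta_1,\zeta_t$, the shifts for $y=1$ and $y=t$. It is bounded above. It is also bounded below by the Gram matrix of the restrictions to $t<0$, which does not depend on the stimulus. Put

$$Z_0=\xi_{\rm e}(\zeta_1)/\|\zeta_1\|^2,\qquad\mathbf Z=(Z_1,Z_2)=\Gamma^{-1}\big(\xi_{\rm e}(\zeta_1),\xi_{\rm e}(\zeta_t)\big).$$

Orthogonal projection of the noise shows that $Y-Z_0$ is independent of $Z_0$, and that $Y-Z_1-Z_2t$ is independent of $\mathbf Z$. The densities $g_0$ of $Z_0$ and $g$ of $\mathbf Z$ satisfy

$$g_0+|\dot g_0|\le C,\qquad ce^{-C|\mathbf z|^2}\le g(\mathbf z)\le C.\tag{A4}$$

Define the departure from the tangent at time zero by

$$\Delta(r)=Y(-r)-Y(0)+r\dot Y(0).$$

**Lemma 2.** *(i) On a subinterval of $[-\delta/2,T]$ of length $\ell$, the oscillation of $\dot Y$ has conditional $L^p$ norm at most $C_p\Xi\ell^{1/4}$.*

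*(ii) After adding an auxiliary noise, there is a copy of $I$, independent of the history up to $-\delta/2$, such that*

$$|\Delta(r)-c_1I(r)|\le(K+\Xi)r^{7/4},\qquad0\le r\le\delta/4.\tag{A5}$$

*Here $c_1\ge c$, and $K$ is the norm of a centred Gaussian vector $\mathbf X$ in a separable Banach space. This vector is linear in the noises, independent of $\mathcal F$, and does not depend on the stimulus. The norm $K$ also bounds $\|\tilde Y\|_{C^1[-\delta/2,0]}$ and the contributions of negative times to $\xi_{\rm e}(\zeta_1)$ and $\xi_{\rm e}(\zeta_t)$.*

*Proof.* The last term of (A2) has the same form as $k_s$, so its Wiener integral is mean-square Lipschitz in $t$. The first term gives increments over a lag $u$ with variance at most $C\int\|G_y-G_{y-u}\|^2dy=Cu^{1/2}$. Kolmogorov's criterion and rescaling prove (i).

Let $b_s=\sqrt{\bar\alpha_s}A_s(0,0)$ and $b^2=\sum_sb_s^2$. Define a white noise $\xi^*$ to be $b^{-1}\sum_sb_s\xi_s$ on $(-\delta/2,0]$, and an independent auxiliary noise at earlier times. The process

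$$B(u)=c_0\int_{-\infty}^0(G_{-q}-G_{-q-u},\xi^*(q))\,dq$$

has stationary increments and is self-similar with index $1/4$. We choose $c_0$ to normalise it, and put $c_1=b/(c_0\delta^2)$ and

$$\varrho(u)=\dot{\tilde Y}(0)-\dot{\tilde Y}(-u)-c_1B(u).$$

For $q\le0$ we have $\sqrt{\bar\alpha_s}A_s(q,q)=b_s+O(|q|)$. For $y\ge2u$ we have $\|G_y-G_{y-u}\|\le Cuy^{-5/4}$. Therefore, for $u\le\delta/4$,

$$\mathbb E\varrho(u)^2\le Cu^2+C\int_0^\infty\min(y,1)^2\|G_y-G_{y-u}\|^2dy\le Cu^2 .$$

So $\varrho(u)/u$ is a Gaussian vector in $L^4[0,\delta/4]$, and Hölder's inequality gives $|\int_0^r\varrho|\le\|\varrho/u\|_{L^4}\,r^{7/4}$. The mean contributes at most $\Xi r^2$ to $\Delta$. Take $\mathbf X$ to consist of $\varrho/u$ and the three other quantities listed, with the sum of their norms. ∎

## APPENDIX B. An exact response formula

### Variation of the moments

A prime denotes $\partial_\epsilon$. Let $\Sigma(t)$ and $Q(t_1,t_2)$ be the conditional variances of $Y(t)$ and $Y(t_2)-Y(t_1)$, where $t_1<t_2$. Writing $[\kappa]=\kappa(t_2,q)-\kappa(t_1,q)$, we have $Q'=Q_1+Q_2$ with

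$$Q_1=\bar\alpha_{\rm e}\int_0^Tf(q)\,\|[\kappa_{\rm e}]\|^2dq,\qquad Q_2=2\sum_s\int_{-\delta}^T\alpha_s(q)\,([\kappa_s],[\kappa_s'])\,dq .$$

Let $F=\int_0^T|f|$. Equations (1) give $|\Lambda'|,|\langle V\rangle'|,|A_s'|\le CTF$ and $|\partial_rA_s'|\le CF$, and these quantities vanish at negative times. Hence $\kappa_s'=0$ for $t\le0$, and

$$\|\kappa_s'\|_\infty+\|\partial_t\kappa_s'\|_1\le CTF .$$

We claim that

$$|\mu'|\le C\Xi TF,\qquad|\Sigma'|\le CTF,\qquad|Q_2|\le CTF(t_2-t_1)^2.\tag{B1}$$

The first bound is immediate. The second follows from (A3) and the estimate $\int\|\kappa_s(t,q)\|_1dq\le C$, which holds for all $t>-\delta$. For the third, when $t_1\ge-\delta/2$, pair $\|\partial_t\kappa_s'\|_1$ with the integrable bound on $\|\partial_t\kappa_s\|_\infty$. When $t_1<-\delta/2$, only $t_2>0$ matters. Then $t_2-t_1>\delta/2$, and we pair $\|\kappa_s'\|_\infty$ with $\|\kappa_s\|_1$.

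The maps $t\mapsto\partial_t\kappa_s$ and $t\mapsto\partial_t\kappa_s'$ are continuous into $L^2(dx\,dq)$. Thus $Q'/(t_2-t_1)^2$ extends to the diagonal as a bounded function, continuous in $(t_1,t_2,\epsilon)$.

### The concave majorant

Suppose $\sigma<T$. A *contact point* is a time at which $Y$ equals its least concave majorant on $[\sigma,T]$. Let $t_-\le t\le t_+$ be the contact points nearest to $t$. When $t_-<t_+$, the interval $[t_-,t_+]$ is called a *face*. Let $\mathbf l(t)$ be the intercept and slope of the tangent to the majorant at $t$, and let $t^*$ maximise $Y$.

**Lemma 3.** *The probability $P_\epsilon$ is continuously differentiable in $\epsilon$, with*

$$\begin{aligned}P_\epsilon'={}&\mathbb E_{\mathcal F}\Big[\mu'(t^*)\,g_0(Z_0-Y(t^*))-\tfrac12\Sigma'(t^*)\,\dot g_0(Z_0-Y(t^*))\Big]\\&+\tfrac12\,\mathbb E_{\mathcal F}\int_\sigma^T\frac{Q'(t_-,t_+)}{(t_+-t_-)^2}\,g(\mathbf Z-\mathbf l(t))\,dt .\end{aligned}\tag{B2}$$

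*Proof.* On a grid $t_1<\dots<t_n$, let $S=\mathbb P_{\mathcal F}(Y(t_i)<0\text{ for all }i)$. Denote its derivatives with respect to the means $\mu(t_i)$ by $S_i,S_{ij}$. Plackett's identity states that $S'=\sum_i\mu_i'S_i+\frac12\sum_{i,j}\mathrm{Cov}_{ij}'S_{ij}$. Since $2\,\mathrm{Cov}_{ij}=\Sigma_i+\Sigma_j-Q_{ij}$,

$$S'=\sum_i\mu_i'S_i+\tfrac12\sum_i\Sigma_i'\sum_jS_{ij}-\tfrac12\sum_{i<j}Q_{ij}'S_{ij}.\tag{B3}$$

Integrating out $Z_0$ gives $S_i$, and shifting all the means together then gives $\sum_jS_{ij}$. With $t^*$ the grid maximiser,

$$S_i=-\mathbb E_{\mathcal F}[g_0(Z_0-Y(t_i));\,t^*=t_i],\qquad\sum_jS_{ij}=\mathbb E_{\mathcal F}[\dot g_0(Z_0-Y(t_i));\,t^*=t_i].$$

For $i<j$, the quantity $S_{ij}$ is the density of $(Y(t_i),Y(t_j))$ at $(0,0)$, multiplied by the conditional probability that all other values are negative. Condition on $Y-Z_1-Z_2t$. Exactly one value of $\mathbf Z$ makes both coordinates zero, and the Jacobian is $t_j-t_i$. The other values are then negative precisely when $[t_i,t_j]$ is a face of the grid majorant, because adding a line does not change the faces. If $\mathbf l_{ij}$ denotes the chord of $Y$, then

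$$S_{ij}=\frac{\mathbb E_{\mathcal F}[\,g(\mathbf Z-\mathbf l_{ij});\ [t_i,t_j]\text{ is a face}\,]}{t_j-t_i}.\tag{B4}$$

This proves the grid version of (B2).

To pass to the limit we need three almost sure properties. Shifting by a constant shows that $\max Y\ne0$. The maximiser is unique, because the convex function $z\mapsto\max(Y+zt)$ has only countably many corners.

The third property is that no line lying above $Y$ touches it three times. Otherwise, separate the touching points by rational intervals $J_1<J_2<J_3$. The line is determined by $Y$ on $J_1\cup J_3$, since two common upper supporting lines would meet in each of these intervals. Apply Lemma 1 with $y=1$ on $J_2$ and $y=0$ on $J_1\cup J_3$. Only one value of the corresponding Gaussian coordinate makes the line support $Y$ on $J_2$, so the event has probability zero.

Now let the grids become dense. Their majorants converge locally uniformly in $(\sigma,T)$, so their tangents converge at all but countably many $t$. Limit points of the grid values of $t_\pm$ are touching points of the limiting tangent, one on each side of $t$. There are at most two touching points, so $t_\pm$ converge unless $t$ is an endpoint of a face.

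By (A4) and (B1), dominated convergence proves (B2) integrated over $\epsilon$. The variables $Z_0,\mathbf Z$ and the path $Y$ are continuous in probability in $\epsilon$, the latter in the uniform norm. The same argument therefore shows that the right side of (B2) is continuous in $\epsilon$. ∎

Let $\bar\kappa(t,q)$ be the average of $\partial_t\kappa_{\rm e}(\cdot,q)$ over $[t_-,t_+]$, or its value at $t$ if $t$ is a contact point. Equations (B1) and (B2) give

$$P_\epsilon'(T)=\int_0^Tf(q)M(q)\,dq+O(\Xi TF),\qquad M(q)=\frac{\bar\alpha_{\rm e}}2\,\mathbb E_{\mathcal F}\int_\sigma^T\|\bar\kappa(t,q)\|^2g(\mathbf Z-\mathbf l(t))\,dt.\tag{B5}$$

The integrand in $M$ is non-negative, so no cancellations remain to be controlled.

## APPENDIX C. Step response

### Upper bound

Let $T-L$ be the supremum of the contact points in $[\sigma,T)$. When $\sigma\ge T$, set $L=\infty$ and $M=0$.

**Lemma 4.** *For $0<\eta<\theta$ there are $C,p$ such that, whenever $\ell\ge T$, $\ell>0$ and $\sigma<-\ell$,*

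$$\mathbb P_{\mathcal F}(L\le\ell)\le C\Xi^p\ell+C\ell^{\theta-\eta}|\sigma|^{-1/4}.$$

*Proof.* Choose $a,\beta>0$ with $(1-16\beta)\theta(a)\ge\theta-\eta$. By enlarging $C$ we may assume $\ell\le\delta/2$ and $3\ell^\beta\le ac_1$.

If $L\le\ell$, there is an interior contact point $z\in[-\ell,T)$, and $Y$ lies below its tangent at $z$. Let $\mathcal O$ be the oscillation of $\dot Y$ on $[-\ell,T]$. For $\ell\le r<|\sigma|$,

$$\Delta(r)\le Y(z)-Y(0)-z\dot Y(z)+r[\dot Y(0)-\dot Y(z)]\le2\mathcal Or .$$

By Lemma 2 and Markov's inequality, $\mathcal O\le\ell^{1/4-\beta}$ and $K+\Xi\le\ell^{-\beta}$ outside an event of conditional probability at most $C\Xi^{1/\beta}\ell$. Equation (A5) then gives

$$c_1I(r)\le3\ell^\beta r^{5/4}\le ac_1r^{5/4}\qquad\text{for }\ell^{1-8\beta}\le r\le\ell^{8\beta}|\sigma|/4 .$$

Since $I$ is independent of $\mathcal F$, Eq. (3) bounds the probability of this by $(4\ell^{1-16\beta}/|\sigma|)^{\theta(a)}$. Finally, $\theta(a)\le\theta\le1/4$. ∎

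For the refractory rule, the density bound on $\sigma$ gives $\mathbb P(-\ell\le\sigma<T)\le C\ell$ and $\mathbb E|\sigma|^{-1/4}\le C$. Hence

$$\mathbb P(L\le\ell)\le C\ell^{\theta-\eta}\qquad(\ell\ge T).\tag{C1}$$

For $0\le q\le T$, Jensen's inequality and (A3) give $\int\|\bar\kappa\|^2dt\le CT^{1/2}$. If $L>T$, one face covers $[0,T]$, and the integral equals $\|\kappa_{\rm e}(T,q)\|^2/L\le CT^{3/2}/L$. Thus

$$M(q)\le CT^{1/2}\,\mathbb E_{\mathcal F}\min(1,T/L)=CT^{3/2}\int_T^\infty\frac{\mathbb P_{\mathcal F}(L\le\ell)}{\ell^2}\,d\ell.\tag{C2}$$

With (C1), this yields $\mathbb EM(q)\le CT^{\gamma-\eta}$.

### Lower bound

Here $\delta$ is fixed. Take $a>0$ small enough that $\theta(-a)<1$, and define

$$\mathcal A_\ell=\{I(r)\le-ar^{5/4}\text{ for }\ell\le r\le1\},\qquad\mathbb P(\mathcal A_\ell)=\ell^{\theta(-a)+o(1)}.$$

We first show that this rare event does not force the error in (A5) to be large.

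**Lemma 5.** *For fixed $\nu>0$, put $\vartheta=\nu\sqrt{\log(1/\ell)}$. Then $\mathbb P(K>\vartheta\mid\mathcal A_\ell)\to0$ as $\ell\to0$.*

*Proof.* Split $\mathbf X$ and $I$ into a near part, due to the noise in $(-d,0]$, and an independent far part. Reverse martingale convergence gives $\mathbb E\|\mathbf X^{\rm near}\|^2\to0$ as $d\to0$. Every centred Gaussian vector satisfies [20]

$$\mathbb P(\|\mathbf X\|>y)\le4\exp\big(-y^2/(8\,\mathbb E\|\mathbf X\|^2)\big).$$

We can therefore fix $d<\delta/2$ and $c_2>0$ such that

$$\mathbb P(\|\mathbf X^{\rm near}\|>\vartheta/2)\le4\ell,\qquad\mathbb P(\|\mathbf X^{\rm far}\|>\vartheta/2)\le4\ell^{c_2}.$$

For $u\le d/2$ we have $\mathbb EB^{\rm far}(u)^2\le C_du^2$. As in Lemma 2, $\sup_{r\le d/2}|I^{\rm far}(r)|/r^{7/4}$ has all moments. For fixed $\beta\in(0,1)$, it follows that $|I^{\rm far}(r)|\le\beta r^{5/4}$ on $[0,\ell^\beta]$ outside an event of probability $O(\ell)$.

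Outside that event, $\mathcal A_\ell$ implies $I^{\rm near}\le(\beta-a)r^{5/4}$ on $[\ell,\ell^\beta]$, which in turn implies $I\le(2\beta-a)r^{5/4}$ there. The intermediate event is independent of $\mathbf X^{\rm far}$. Hence

$$\mathbb P(\mathcal A_\ell,\,K>\vartheta)\le4\ell^{(1-\beta)\theta(2\beta-a)+c_2}+O(\ell).$$

By continuity of $\theta(\cdot)$, this is $o(\mathbb P(\mathcal A_\ell))$ for small $\beta$. ∎

**Lemma 6.** *Suppose $\mathbb P(\sigma<0)>0$. For every $\eta>0$ and all sufficiently small $T$, we have $\mathbb EM(q)\ge T^{\gamma+\eta}$ uniformly in $f$, $\epsilon$ and $0\le q\le T/2$.*

*Proof.* Choose $d_0,C_0>0$ so that

$$\mathcal B=\{\sigma\le-d_0,\ \ \Xi\le C_0,\ \ Y\le C_0\text{ on }[\sigma,-\delta/2]\}$$

has positive probability. This event is independent of $I$.

Fix $\nu\in(0,1)$, and put $\ell=T^{1-\nu}$ and $m=ac_1\ell^{1/4}/2$. Let $\mathcal G$ be the part of $\mathcal B\cap\mathcal A_\ell\cap\{K\le\vartheta\}$ on which two further conditions hold:

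- the oscillation of $\dot Y$ on $[0,T]$ is less than $m$;
- positive times contribute at most $1$ in modulus to $\xi_{\rm e}(\zeta_1)$ and $\xi_{\rm e}(\zeta_t)$.

These conditions fail with probability $O(T^n)$ for every $n$. For the first this follows from Lemma 2(i), and for the second because the variances are $O(T)$. Lemma 5 then gives $\mathbb P(\mathcal G)\ge\ell^{\theta(-a)+o(1)}$.

On $\mathcal G$, shift the noise by $\zeta_y$, where

$$y(t)=-C_1\vartheta\,|\min(t,0)|^{7/4}.$$

This function belongs to $H^2$. Take $C_1$ large, depending only on $\delta$, and then $T$ small. The shifted path satisfies

$$\Delta(r)\le-ac_1r^{5/4}\qquad(\ell\le r\le|\sigma|).$$

For $r\le\delta/4$ this follows from (A5). For larger $r$, the unshifted $\Delta$ is at most $C(\vartheta+C_0)$, while the shift subtracts at least $C_1\vartheta(\delta/4)^{7/4}$.

Consequently $\Delta(r)+mr$ is negative for $r\ge\ell$ and for $-T\le r<0$, and it vanishes at $r=0$. Its maximiser gives a contact point $z\in[-\ell,0]$. Since $\int_z^T\bar\kappa\,dt=\kappa_{\rm e}(T,q)$, the Cauchy–Schwarz inequality and (A3) give

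$$\int_z^T\|\bar\kappa(t,q)\|^2dt\ge cT^{3/2}/\ell .$$

After the shift, $|\mathbf Z|+\|Y\|_{C^1[-\ell,T]}\le C\vartheta$. For $t\in(z,T)$ the line $\mathbf l(t)$ is a chord or tangent of $Y$ within $[z,T]$. Therefore (A4) gives $g(\mathbf Z-\mathbf l(t))\ge c\ell^{C\nu^2}$ there.

Finally, the Cameron–Martin formula and Hölder's inequality give

$$\mathbb P(\mathcal G+\zeta_y)\ge\mathbb P(\mathcal G)^{1+\nu}e^{-\|\zeta_y\|^2/\nu}\ge\ell^{(1+\nu)\theta(-a)+C\nu+o(1)}.$$

Substitution into (B5) yields

$$\mathbb EM(q)\ge T^{3/2}\,\ell^{-1+(1+\nu)\theta(-a)+C\nu+o(1)},$$

with $C$ independent of $a$ and $\nu$. Taking both small proves the lemma. ∎

### Proof of Theorem 1(a) and (b)

For the step, the averaged remainder in (B5) is $O(T^2)$. This is negligible because $1+\gamma\le7/4$. Combine $M\ge0$ with the two bounds on $\mathbb EM$, integrate over $\epsilon$, and use (A1). This proves (a).

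At $\epsilon=0$, the average of (B2) is linear in $f$ and bounded by $C\int|f|$. It therefore has a bounded kernel, and (B5) shows that this kernel is $R(q,T)=\mathbb EM(q)+O(T)$. By stationarity, delaying both the stimulus and $T$ leaves the response unchanged, so $R(q,T)=R(T-q)$ for almost every $q$. Taking $q\le T/2$ gives $R(t)=t^{\gamma+o(1)}$, after a change on a null set. This proves (b). ∎

*Isopotential model.* The derivation of (B5) also applies with $D=0$, scalar noises and $G_u=\chi=1$. Then $\partial_t\kappa_{\rm e}$ is bounded on $[0,T]$, so $M\le CT$ and $R(t)=O(t)$.

## APPENDIX D. High-frequency asymptotics

Set $\epsilon=0$, $\delta=\delta_0$ and $f=we^{i\omega t}$ with $\omega$ large. Constants may now depend on $w$. Integration by parts and (A1) give

$$\hat r(\omega)=\int(i\omega w-\dot w)(T)\,e^{-i\omega T}\,\mathbb EP_0'(T)\,dT.\tag{D1}$$

### Oscillating moments

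Suppose $\Psi(q)$ vanishes for $q\ge t$, and that $|\partial_q^j\Psi|\le\sum_bc_b(t-q)^{b-j}$ for $j\le3$, with finitely many exponents $b\in(-1,2)$. Cut off smoothly at $t-q=1/\omega$ and integrate the remaining part three times by parts. This gives

$$\Big|\int f\Psi\,dq\Big|\le C\sum_bc_b\,\omega^{-1-b}.\tag{D2}$$

At $\epsilon=0$ the function $A_{\rm e}$ is smooth, so $\|\partial_t^i\partial_q^j\kappa_{\rm e}\|\le C(t-q)^{3/4-i-j}$ for $t\ge0$. We bound $Q_1$ in two ways, writing $\ell=t_2-t_1$. We may assume $t_1\ge0$, since replacing a negative $t_1$ by zero leaves $Q_1$ unchanged.

First write $\|[\kappa_{\rm e}]\|^2$ as the integral of $(\partial_t\kappa_{\rm e}(r_1,q),\partial_t\kappa_{\rm e}(r_2,q))$ over $[t_1,t_2]^2$. Equation (D2) with $b=-1/2$ gives $|Q_1|\le C\ell^2\omega^{-1/2}$. Alternatively, expand the square and apply (D2) to each term, with $b=3/2$ and $b=3/4$. This gives $|Q_1|\le C(\omega^{-5/2}+\ell^{3/4}\omega^{-7/4})$. Together,

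$$|Q_1|\le C\omega^{-1/2}\ell^2\,\psi(\omega\ell),\qquad\psi(y)=\min(1,y^{-5/4}).\tag{D3}$$

For the other terms, integration by parts in the solutions of (1) gives $|\Lambda'|,|\langle V\rangle'|,|A_s'|\le C\omega^{-2}$ and $|\partial_rA_s'|\le C\omega^{-1}$. In the $\epsilon$-derivative of (A2), bound the range $r>t-1/\omega$ directly and integrate the rest by parts. The result is

$$\|\partial_t\kappa_s'\|\le C\omega^{-7/4}(t-q)^{-1/4},\qquad\|\kappa_s'\|_\infty\le C\omega^{-2}.$$

We now argue as for (B1), using the $L^2$ pairing when $t_1\ge-\delta/2$ and (D2) for the term of $\Sigma'$ containing $f$. This gives

$$|\mu'|+|\Sigma'|\le C\Xi\omega^{-2},\qquad|Q_2|\le C\omega^{-7/4}\ell^2 .$$

These terms contribute $O(\omega^{-3/4})$ to (D1), which is $O(\omega^{-\gamma})$ by (4).

### Upper bound

Fix a grid in $[\sigma,\delta)$, and let $S_{ij}(T)$ refer to the grid points not exceeding $T$. For $i<j$, this quantity is zero when $T<t_j$. It is non-negative and non-increasing for $T\ge t_j$, because increasing $T$ only adds constraints. Integration by parts beyond $t_j+1/\omega$ therefore gives

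$$\Big|\int(i\omega w-\dot w)e^{-i\omega T}S_{ij}(T)\,dT\Big|\le C\omega\int_{t_j}^{t_j+1/\omega}S_{ij}(T)\,dT .$$

Only pairs with $t_j\le\max\operatorname{supp}w$ contribute, and $Q_1(t_i,t_j)$ does not depend on $T$. Multiply by $|Q_1(t_i,t_j)|$, sum over pairs, and use (B4) and (D3). Refining the grid, with Fatou's lemma for bounded upper limits, bounds the $Q_1$ contribution to (D1) by

$$C\omega^{1/2}\int_0^\delta dT\ \mathbb E\int_\sigma^T\mathbf 1\{t_+\ge T-1/\omega\}\,\psi\big(\omega(t_+-t_-)\big)\,dt .$$

The inner integral is always at most $2/\omega$. If $L>1/\omega$, only the last face contributes and the integral equals $\omega^{-1}(\omega L)^{-1/4}$.

Since $\epsilon=0$, we may move the time origin to $T$ and apply Lemma 4 with $(\delta,T)$ replaced by $(\delta+T,0)$. Thus (C1) holds for every $\ell>0$, uniformly in $T$. As $\theta-\eta<1/4$,

$$\mathbb E\min\big(1,(\omega L)^{-1/4}\big)=\frac{\omega^{-1/4}}4\int_{1/\omega}^\infty\ell^{-5/4}\,\mathbb P(L\le\ell)\,d\ell\le C\omega^{-\theta+\eta}.$$

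It follows that $|\hat r(\omega)|\le C\omega^{-\gamma+\eta}$.

### Sharpness

Extend $R$ by zero to negative times and let $W(u)=\int w(q)w(q+u)\,dq$, so that $W(0)>0$. By part (b) and (D1), $\hat r$ is the Fourier transform of the distribution $W\dot R$.

Suppose that $|\hat r(\omega)|\le C(1+|\omega|)^{-p}$ for some $p\in(\gamma,1)$. Negative frequencies are covered by complex conjugation. Take a smooth even function $\varphi$ that equals $1$ on $[0,1/2]$, is non-increasing on $[1/2,1]$, and vanishes beyond $1$. Parseval's identity gives

$$|\langle W\dot R,\varphi(\cdot/T)\rangle|\le C\int|\omega|^{-p}\,T|\hat\varphi(T\omega)|\,d\omega\le CT^p .$$

On the other hand, part (b) gives

$$\langle W\dot R,\varphi(\cdot/T)\rangle=\int_{1/2}^1R(Ty)W(Ty)|\dot\varphi(y)|\,dy+O(T)=T^{\gamma+o(1)}.$$

These statements are incompatible as $T\to0$, which proves Theorem 1(c). ∎

## APPENDIX E. Classical reset

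With whole-cell reset, solving (2) from the last reset or release gives, in the steady state,

$$|v(x,t)|\le C+C\sum_s\int_0^\infty e^{-\mathcal Hu}\,|G_u*h_s(t-u)|(x)\,du .$$

The convolution is Gaussian with standard deviation $Cu^{-1/4}$, so the moment condition of Section II holds.

To prove Theorem 2, define

$$\Xi_*=C+C\sum_s\Big(\int_0^2\sup_{|t|\le1}|(G_u,h_s(t))|^2du\Big)^{1/2}.$$

For each $u$, the process $(G_u,h_s(t))$ is an Ornstein–Uhlenbeck process with noise amplitude $O(u^{-1/4})$. Hence $\Xi_*$ has all moments, with or without the stimulus. After a release at time $\rho\ge-1$, and until the next spike or time $1$,

$$|V(0,t)-V_{\rm re}|\le\Xi_*\sqrt{t-\rho}.$$

Every such passage from release to spike therefore takes at least $c/\Xi_*^2$. In particular, the numbers of spikes and releases in $[-1,1]$ have all moments.

Let $\rho_0=-1$, retained only if the neuron is unclamped at that time. This has positive probability by stationarity. Let $\rho_1<\rho_2<\cdots$ be the later release times, and fix $\beta\in(0,1)$.

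Outside an event of probability $O(T^n)$ for every $n$, all the passages above take longer than $2T^\beta$. Any spike in $(0,T]$ is then the first spike after some $\rho_j\le-T^\beta$. Each $\rho_j$ is a stopping time, so the subsequent noise is independent of the history up to it. Thus

$$n_\epsilon(T)-n_0(T)=\mathbb E\sum_{j:\,\rho_j\le-T^\beta}\big[P^{(j)}_\epsilon(T)-P^{(j)}_0(T)\big]+O(T^3),$$

where $P^{(j)}_\epsilon$ is the probability of Appendix A with $\sigma=-\delta=\rho_j$.

For $j\ge1$ the initial voltage profile is constant. The terms of $\Xi$ involving $h_s$ are bounded by their suprema over starting times in $[-1,0]$ and over the allowed values of $u$. By the Ornstein–Uhlenbeck bound and the Sobolev inequality in $u$, every $L^p$ norm of these suprema is bounded by a constant times a power of $T^{-\beta}$. The constants in (B5), Lemma 4 and (C2) obey a bound of the same form, because $\delta\ge T^\beta$.

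Given $\eta$, there is consequently an $N$ independent of $\beta$ such that the averaged sum, divided by $\epsilon$, is at most $CT^{1+\gamma-\eta-N\beta}$.

For the lower bound, apply Lemma 6 to the term $j=0$, which has $\delta=1$, and use $M\ge0$ in the other terms. The same quantity is then at least

$$\tfrac12T^{1+\gamma+\eta}-CT^{2-N\beta}.$$

Since $1+\gamma<2$, choosing first $\eta$ and then $\beta$ small proves Theorem 2. ∎
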